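# How many points does it take to correct the bias in least squares regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $k\ge d$ i.i.d. points in $\mathbb R^d$ and fit least squares to responses that follow no particular model. The fit is usually biased, and it is known that adding $d$ volume-rescaled points removes the bias for all response models at once. We ask how many points really have to change. For Gaussian inputs, if points may only be added, the optimal expected number is $\Theta(\min\{d,\sqrt{d\ln(ek/d)}\})$. If points may also be deleted, it is $\Theta(\sqrt d)$, and $O(\sqrt d)$ replacements suffice for every log-concave distribution. For general distributions and large samples, we find under regularity conditions the exact trade-off between insertions and deletions. It depends only on the distribution of the leverage score, and volume-rescaled augmentation is one of its endpoints.

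## 1 INTRODUCTION

Averaging independent least squares estimators removes their variance but leaves their bias. When the responses are not linear in the points, the estimator computed from an i.i.d. sample usually has such a bias. Dereziński, Warmuth and Hsu [5] found an exact remedy: append $d$ points drawn with probability proportional to the squared volume they span. Every new point needs a new response, so this correction costs $d$ queries. In this paper we study the smallest possible cost.

A heuristic calculation suggests that $d$ can be too much. Let the points have distribution $D$ with $\mathbb E[xx^\top]=I$, let $\ell(x)=\|x\|^2$, and let $r$ be the residual of the best linear predictor. Since $\mathbb E[xr]=0$, expanding the inverse of the sample covariance gives
$$
\text{bias}\ \approx\ -\frac1k\,\mathbb E\big[(\ell(x)-c)\,x\,r\big]\qquad\text{for every constant }c .
$$
Inserting a point moves the estimator by about $xr/k$, and deleting it does the opposite. So the intensity of insertions minus deletions should be $(\ell-c)D$. Volume-rescaled augmentation corresponds to $c=0$ and pays for the mean of $\ell$, which is $d$. The choice $c=d$ pays only for the fluctuations of $\ell$. In one dimension with $x=\pm1$, for example, there are no fluctuations and no bias.

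We construct exactly unbiased corrections that realize such savings, and we prove matching lower bounds. Specifically:

1. For Gaussian inputs and all $k\ge d$, we find the optimal cost up to absolute constants, both with and without deletions. Even without deletions, order $d$ points are needed only when $k$ is exponential in $d$.
2. For every log-concave distribution, we turn an i.i.d. sample into a volume-rescaled one by replacing $O(\sqrt d)$ points on average.
3. For general distributions and $k\to\infty$, we show that the constant $c$ parametrizes the optimal trade-off between insertions and deletions.

**Related work.** Volume sampling of $k\ge d$ rows was introduced in [1], and its least squares estimator was shown to be unbiased in [4]. The one-dimensional idea appears in survey sampling [12]. The correction by $d$ points is due to [5] and is developed further in [6]. It is the cheapest exact correction of this kind that we know of, and we are not aware of earlier lower bounds on the cost. Approximate corrections by rescaling are studied in [3, 14]. In [3], concentration of quadratic forms leads to an inversion bias of order $\sqrt d/k$. The authors of [14] reduce the bias of least squares by reweighting rows, and observe that the leading term vanishes when the leverage scores are constant.

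Our replacement procedure combines the chain rule for determinantal processes [7] with Marton's sequential coupling [10]. Marton's coupling was recently used in [11] to approximate uniform spanning trees by product measures. For log-concave inputs we rely on the thin-shell theorem [8].

**Notations and assumptions.** The point distribution $D$ has an invertible second moment matrix $\Sigma$. The *leverage score* of $x$ is $\ell=\ell(x)=x^\top\Sigma^{-1}x$, so $\mathbb E\ell=d$. Our problem is invariant under invertible linear maps, and we take $\Sigma=I$. A *response model* is a conditional law of $y$ given $x$ with $\mathbb Ey^2<\infty$. Its optimum is $w_D^*=\mathbb E[xy]$.

A sample $S$ is a finite multiset of points, whose responses are independent given the points. We write
$$
A_S=\sum_{x\in S}xx^\top,\qquad h_S(x)=x^\top A_S^{+}x,\qquad w^*(S)=A_S^{+}\sum_{x\in S}x\,y_x .
$$
The *sample leverages* $h_S(x)$, $x\in S$, lie in $[0,1]$ and sum to the rank of $A_S$. The *intensity* of a random sample is its expected counting measure. The letter $C$ denotes an absolute constant that may change between lines, except in Section 5 and Appendix C, where constants may depend on anything but $k$.

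For $k\ge d$, the volume-rescaled distribution $\mathrm{VS}^k$ has density $\det(A_S)/\big(k(k-1)\cdots(k-d+1)\big)$ with respect to $D^k$. We use two results of [5, Theorems 1 and 2]:

- **(V1)** A $\mathrm{VS}^d$ sample and $k-d$ independent draws from $D$, put in random order, form a $\mathrm{VS}^k$ sample.
- **(V2)** If $S\sim\mathrm{VS}^k$, then $\mathbb E\,w^*(S)=w_D^*$ for every response model.

### 1.1 Statistical Results

A correction may use $D$, the sampled points and additional randomness. It may not use the responses.

**Definition 1.** A *correction* of $S\sim D^k$ is a random sample $\widetilde S=(S\setminus S_-)\cup S_+$, with $S_-\subseteq S$ and with the intensity of $S_+$ absolutely continuous with respect to $D$, such that
$$
\mathbb E\,w^*(\widetilde S)=w_D^*\quad\text{for every response model.}
$$
We write $N_\pm=|S_\pm|$ and $N=N_++N_-$. A correction with $N_-=0$ is an *augmentation*.

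The corrected sample need not be volume-rescaled, and the inserted points may depend on $S$ in any way. Our first result determines the cost for Gaussian inputs.

**Theorem 1.** *Let $D$ be a centered Gaussian and $k\ge d\ge1$. With absolute implied constants,*
$$
\inf_{\text{augmentations}}\mathbb EN=\Theta\Big(\min\big\{d,\sqrt{d\ln(ek/d)}\big\}\Big),\qquad
\inf_{\text{corrections}}\mathbb EN=\Theta\big(\sqrt d\big).
$$

Thus augmentation becomes more expensive as the sample grows, even though the bias shrinks.

For general $D$ we obtain exact constants as $k\to\infty$. Here we exclude corrections that rewrite much of the sample too often or that inflate the variance.

**Definition 2.** A sequence of corrections, one for each large $k$, is *stable* if $\mathbb EN^4=O(1)$ and $\mathbb E\operatorname{tr}A_{\widetilde S}^{-1}=O(1/k)$.

The second condition says that the mean squared error is $O(1/k)$ for linear responses with white noise. Volume-rescaled augmentation is stable (see Section 5). For $c\ge0$, let
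$$
\alpha(c)=\mathbb E(\ell-c)_+,\qquad \beta(c)=\mathbb E(c-\ell)_+,\qquad\text{so that}\quad\alpha(c)-\beta(c)=d-c .
$$
Call $D$ *irreducible* if it is not concentrated on the union of two complementary nonzero subspaces. Every distribution with a density is irreducible.

**Theorem 2.** *(a) For every $D$, $c\ge0$ and $\eta>0$, there is a stable sequence of corrections with*
$$
\limsup_{k\to\infty}\mathbb EN_+\le\alpha(c)+\eta,\qquad \limsup_{k\to\infty}\mathbb EN_-\le\beta(c)+\eta .
$$
*If $c\ge d$, one can take $\eta=0$. If $c=d$, one can also take $N_+=N_-$.*

*(b) Suppose that $D$ is irreducible, has all moments finite, and has no atom at $0$. Then for every limit point $(n_+,n_-)$ of $(\mathbb EN_+,\mathbb EN_-)$ along a stable sequence, there is a $c\ge0$ with $n_+\ge\alpha(c)$ and $n_-\ge\beta(c)$.*

Since $\alpha$ is nonincreasing and $\beta$ is nondecreasing, we can read off three special cases.

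**Corollary 3.** *Under the assumptions of Theorem 2(b), the following hold for stable sequences.*

1. *Augmentations have $\liminf\mathbb EN_+\ge d-\operatorname{ess\,inf}\ell$. If $0$ is in the support of $D$, the cost $d$ of [5] is therefore exactly optimal in the limit.*
2. *If the sample size is to be preserved, the optimal limiting number of replaced points is $\frac12\mathbb E|\ell-d|$.*
3. *If $K=\operatorname{ess\,sup}\ell<\infty$, the optimal limiting number of deletions subject to $\mathbb EN_+\to0$ is $K-d$.*

### 1.2 A Simple Gaussian Example

Let $D=\mathcal N(0,I)$, and let $f$ be the $\chi^2_d$ density, which is the density of $\ell$. Since $(2uf(u))'=(d-u)f(u)$, we have
$$
\mathbb E\big[(d-\ell)\mathbf 1_{\ell\le u}\big]=2uf(u). \tag{1}
$$
By Stirling's formula, the replacement cost in Corollary 3 is
$$
\delta_d:=\tfrac12\mathbb E|\ell-d|=2df(d),\qquad e^{-1/(6d)}\sqrt{d/\pi}\le\delta_d\le\sqrt{d/\pi}. \tag{2}
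$$
For $d=5$, the dimension of the experiment in [5], a large sample is corrected by replacing about $1.22$ points on average. For $d=100$ the number is about $5.63$.

Without deletions, the obstacle is the short points, which have too much influence on the fit. Diluting all points with $\ell\approx d-t$ takes about $t$ typical insertions. If such points are rare, it is cheaper to weaken them individually, by inserting points in the same directions. The two methods cost about the same when the sample contains $d$ such points, which happens at $t\asymp\sqrt{d\ln(k/d)}$. This explains the first rate in Theorem 1.

### 1.3 Replacement Algorithms

The next two results hold at finite sample sizes. Both produce an exact $\mathrm{VS}^k$ sample, so every expectation formula for that distribution [6] applies to the output.

**Theorem 4.** *Let $k\ge d$. Suppose that $\mathbb E|x^\top Px-j|\le\tau\sqrt j$ for every $j$ and every orthogonal projection $P$ of rank $j$. Then there is a correction with $\widetilde S\sim\mathrm{VS}^k$ such that*
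$$
N_+=N_-\le d\quad\text{always},\qquad \mathbb EN_+\le\tau\sqrt d .
$$
*If the coordinates are independent and centered with fourth moments at most $\kappa$, one can take $\tau^2=\max\{2,\kappa-1\}$. If $D$ is log-concave, one can take $\tau$ to be an absolute constant.*

The log-concave case allows a nonzero mean and an intercept coordinate. Without any concentration assumption, we have a quantitative form of Corollary 3(2).

**Theorem 5.** *For every $D$ and $k>d$, the infimum $W$ of $\mathbb EN_+$ over corrections with $\widetilde S\sim\mathrm{VS}^k$ satisfies*
$$
\tfrac12\mathbb E|\ell-d|\ \le\ W\ \le\ \tfrac12\mathbb E|\ell-d|+2\sqrt{\frac{d\,\mathbb E\ell^2}{k-d}} .
$$

In leverage score sampling, the rescaled points all have $\ell=d$. Such a sample therefore becomes exactly unbiased after at most $2d\sqrt{d/(k-d)}$ expected replacements, where [6] adds $d$ points.

## 2 SAMPLE REPLACEMENT

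In this section we prove Theorems 4 and 5. Both use the following coupling, where $\mathrm{TV}$ is total variation distance.

**Lemma 6 (based on [10]).** *Let $x_1,\dots,x_k\sim\mu^k$ and let $Q\ll\mu^k$. For $i=1,\dots,k$, let $Q_i$ be the conditional law under $Q$ of the $i$th point given $z_1,\dots,z_{i-1}$. Set $z_i=x_i$ with probability $\min\{1,\frac{dQ_i}{d\mu}(x_i)\}$, and otherwise draw $z_i$ from the normalized measure $(Q_i-\mu)_+$. Then $(z_1,\dots,z_k)\sim Q$. Given the past, $x_i$ is replaced with probability $\mathrm{TV}(Q_i,\mu)$.*

Indeed, $x_i$ is independent of the past, so $z_i$ has conditional law $\min\{Q_i,\mu\}+(Q_i-\mu)_+=Q_i$.

**Proof of Theorem 4.** Given $z_1,\dots,z_{i-1}$, let $P_i$ project onto the orthogonal complement of their span. By the base-times-height formula,
$$
\frac{\det(z_1,\dots,z_d)^2}{d!}=\prod_{i=1}^d\frac{z_i^\top P_iz_i}{d-i+1}.
$$
When the earlier points are linearly independent, the $i$th factor integrates to one against $D$. The factors are therefore the conditional densities of $\mathrm{VS}^d$. In particular, by exchangeability, $\mathrm{VS}^d$ has intensity $\ell D$.

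Apply Lemma 6 to the first $d$ points of $S$, with $Q=\mathrm{VS}^d$, and keep the other points. By (V1) and (V2), this is a correction with law $\mathrm{VS}^k$. A step with $\operatorname{rank}P_i=j$ replaces its point with probability $\mathbb E|x^\top P_ix-j|/(2j)$. Hence
$$
\mathbb EN_+\le\sum_{j=1}^d\frac{\tau}{2\sqrt j}\le\tau\sqrt d .
$$

It remains to bound the variance of $x^\top Px$, whose mean is $j$. For independent centered coordinates it is
$$
\sum_aP_{aa}^2(\mathbb Ex_a^4-1)+2\sum_{a\ne b}P_{ab}^2\le\max\{2,\kappa-1\}\,j .
$$
For log-concave $D$ we use [8, Theorem 1.1]: a centered log-concave vector $z\in\mathbb R^j$ with identity covariance has $\operatorname{Var}\|z\|^2\le Cj$. Write $Px=a+B^{1/2}z$, where $\|a\|\le1$, $0\preceq B\preceq P$, and $z$ is such a vector in the range of $B$. The term $2a^\top B^{1/2}z$ of $\|Px\|^2$ has standard deviation at most $2$. Moreover, $z^\top Bz=\int_0^1\|\Pi_tz\|^2dt$, where $\Pi_t$ is the spectral projection of $B$ for $(t,1]$. Applying the cited bound to each $\Pi_tz$ shows that this term has standard deviation at most $\sqrt{Cj}$. ∎

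**Proof of Theorem 5.** By (V1), $\mathrm{VS}^k$ has intensity $(k-d+\ell)D$. The expected number of points with $\ell>d$ must therefore grow by $\mathbb E(\ell-d)_+=\frac12\mathbb E|\ell-d|$, which is the lower bound.

Let $\mu=(1+(\ell-d)/k)D$. Lemma 6 turns $D^k$ into $\mu^k$ with $\frac12\mathbb E|\ell-d|$ expected replacements. We apply it again to turn $\mu^k$ into $\mathrm{VS}^k$. By convexity of $\mathrm{TV}$, the expected cost of a step can only increase if we condition on all the other $k-1$ points. If these have Gram matrix $A$, the conditional density of the remaining point with respect to $D$ is $\omega+x^\top Mx$, where
$$
\omega=\frac{\det A}{Z},\qquad M=\frac{\operatorname{adj}A}{Z},\qquad Z=\det A+\operatorname{tr}\operatorname{adj}A .
$$
Since $\omega+\operatorname{tr}M=1$, this density differs from that of $\mu$ by $x^\top(M-I/k)x-\operatorname{tr}(M-I/k)$. The second stage thus costs at most $k\,\mathbb E\|M-I/k\|_*$, where $\|\cdot\|_*$ is the trace norm.

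Put $n=k-d$. The other points have density $Z/(k(k-1)\cdots(k-d+1))$, so $\mathbb E[\omega\,F(A)]=\frac nk\mathbb E_{\mathrm{VS}^{k-1}}F(A)$ for $F\ge0$. This gives
$$
\mathbb E\omega=\frac nk,\qquad\mathbb E\operatorname{tr}M=\frac dk,\qquad\mathbb E[\omega\operatorname{tr}A]=\frac nk\big((n-1)d+\mathbb E\ell^2\big).
$$
Using $MA=\omega I$, we obtain
$$
\mathbb E\operatorname{tr}\big(M(I-A/n)^2\big)=\mathbb E\Big[\operatorname{tr}M-\frac{2d\omega}n+\frac{\omega\operatorname{tr}A}{n^2}\Big]=\frac{\mathbb E\ell^2-d}{kn}.
$$
Let $Y=M-\frac\omega nI=M(I-A/n)$. Cauchy–Schwarz in a common eigenbasis of $M$ and $A$ yields $\mathbb E\|Y\|_*\le\frac1k\sqrt{d\,\mathbb E\ell^2/n}$. Finally, $\operatorname{tr}Y=1-k\omega/n$, so $M-I/k=Y-\frac{\operatorname{tr}Y}kI$. This matrix has trace norm at most $2\|Y\|_*$. ∎

## 3 GAUSSIAN AUGMENTATION

In this section we prove the upper bounds of Theorem 1. For augmentation we have to leave the volume-rescaled family. A mixture of the laws $\mathrm{VS}^{k+s}$ has intensity $(k+\mathbb Es-d+\ell)D$, and for a Gaussian this dominates $kD$ only if $\mathbb Es\ge d$. We work instead with an identity that every correction satisfies.

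**Lemma 7.** *For any $D$ and any correction, $A_{\widetilde S}$ is almost surely invertible, and for every bounded measurable $g$,*
$$
\mathbb E\sum_{x\in\widetilde S}h_{\widetilde S}(x)g(x)=\mathbb E[\ell(x)g(x)] .
$$

**Proof.** Take the $j$th coordinate of the unbiasedness equation for the response $y=g(x)x_j$, and sum over $j$. The choice $g=1$ shows that the expected rank of $A_{\widetilde S}$ is $d$. ∎

For the rest of this section and the next, $D=\mathcal N(0,I)$. The *profile* of a random sample $T$ is the measure on $(0,\infty)$ given by
$$
\Lambda_T(U)=\mathbb E\sum_{x\in T}h_T(x)\mathbf 1_{\ell(x)\in U}.
$$
Lemma 7 forces a correction to have the profile $\Lambda(dr)=rf(r)\,dr$, whose mass is $d$. By symmetry, this condition is essentially sufficient (proof in Appendix A).

**Lemma 8.** *Let $k\ge d+4$ and $\widetilde S\supseteq S$. Suppose that the law of $\widetilde S$ is orthogonally invariant, its intensity is at most a finite multiple of $(1+\ell)D$, and $\Lambda_{\widetilde S}=\Lambda$. Then $\widetilde S$ is a correction.*

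We also need a property of Wishart matrices [13, Theorem 3.2.12]. If $k>d$, $x$ is the $i$th point of $S$, and $A_{-i}$ is the Gram matrix of the others, then $V=\|x\|^2/(x^\top A_{-i}^{-1}x)$ is $\chi^2_{k-d}$ and independent of $x$. Suppose that we add points on the line through $x$, so that the squared norms on this line total $t$. By the Sherman–Morrison formula,
$$
\text{a point of squared norm $r$ on this line has sample leverage }\ \frac r{t+V}. \tag{3}
$$
Further insertions can only decrease this value. For $n=k-d-2>0$ we have $\mathbb E[1/V]=1/n$. Concavity of $z\mapsto z/(1+tz)$ then gives
$$
\mathbb E\frac1{t+V}\le\frac1{t+n}. \tag{4}
$$

**Proof of Theorem 1 (upper bounds).** The bound for corrections is Theorem 4 with $\tau=\sqrt2$. For augmentations, we may assume $k\ge d+4$ after appending four i.i.d. points. Put
$$
m=2\sqrt{d\ln(ek/d)},\qquad q=\inf_{j\ge1}\Pr(\chi^2_j\ge j)>0,\qquad C_1=4+3/q .
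$$
If $m>d/(2C_1)$, volume-rescaled augmentation already costs $O(m)$. Assume otherwise. Then $v=k-m-2\ge k/2$ and $p=2C_1m/k\le1$. We will use the tail bound of [9, Lemma 1]:
$$
\Pr(\ell\le d-t)\le e^{-t^2/(4d)}\qquad(t\ge0). \tag{5}
$$

The augmentation is Algorithm 1. Its first branch brings the profile below a slightly inflated copy of $\Lambda$. Its second branch supplies exactly what is missing, through a distribution $\nu$ that we construct below.

> **Algorithm 1: Adaptive augmentation of a Gaussian sample**
>
> **With probability $1-p$:** independently for each $x\in S$ with $u:=\ell(x)+n<v$, select $x$ with probability $s=\frac{(v-u)(u+k)}{vk}$. For each selected $x$, insert $\lceil k/d\rceil$ points $\sqrt{r_j}\,x/\|x\|$, where the $r_j$ are independent $\chi^2_d$ variables conditioned on $r_j\ge d$.
>
> **With probability $p$:** draw $r\sim\nu$. Insert $\lceil4k/r\rceil$ independent uniformly random orthonormal bases, each scaled by $\sqrt r$.

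*The first branch.* Since $0\le u<v\le k$, we have $s\le1$ and $s\le2(v-u)/v$. Note that $v-u=d-m-\ell$. By (5), the expected number of insertions is at most
$$
k\cdot\frac{2k}d\cdot\frac2v\,\mathbb E(d-m-\ell)_+\le\frac{8k}d\int_m^\infty e^{-t^2/(4d)}dt\le\frac{8k}d\cdot\frac{2d}m\cdot\frac d{ek}\le\frac32m ,
$$
where the last step uses $m^2\ge4d$.

The points inserted for a selected $x$ have total squared norm at least $k$. By (3) and (4), an original point with $u<v$ has, given $\ell$, expected sample leverage at most
$$
\ell\Big(\frac{1-s}u+\frac s{u+k}\Big)=\frac\ell v .
$$
If $u\ge v$, the bound is $\ell/u\le\ell/v$. Likewise, an inserted point of squared norm $r\ge d$ has expected sample leverage at most $r/(r+n)\le r/v$. The squared norms of the inserted points have intensity at most $\frac{3m}{2q}f(r)\,dr$. So the profile $\Lambda_1$ of this branch has mass $d$ and satisfies
$$
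\Lambda_1\le\frac{k+3m/(2q)}v\,\Lambda\le\Big(1+\frac{C_1m}k\Big)\Lambda=\Big(1+\frac p2\Big)\Lambda .
$$
The second branch must have the profile $\rho=(\Lambda-(1-p)\Lambda_1)/p$. This is a measure of mass $d$ with
$$
\Lambda/2\le\rho\le\Lambda/p .
$$

*The second branch.* For fixed $r$, the inserted points have Gram matrix at least $4kI$. Each original point then has sample leverage at most $\ell/(4k)$. The profile therefore consists of a measure $\kappa_r\le\Lambda/4$ from the original points and an atom at $r$ of mass
$$
a(r)=d-\kappa_r\big((0,\infty)\big)\in[3d/4,d].
$$
Define
$$
T(r,\cdot)=\frac{\rho-\kappa_r}{a(r)}\ \ge\ \frac{\Lambda}{4d}.
$$
This is a Markov kernel, and the lower bound makes it a contraction by a factor $3/4$ in total variation. It therefore has a stationary distribution $\pi$. Let $\nu$ be the probability measure proportional to $\pi(dr)/a(r)$. Stationarity of $a\nu$ reads
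$$
a\nu=\rho-\int\kappa_r\,\nu(dr).
$$
Thus the second branch has profile $\rho$, and Algorithm 1 has profile $\Lambda$.

The last display also gives $p\,\nu(dr)\le\frac4{3d}rf(r)\,dr$. Splitting the integral at $r=d/2$, we bound the contribution of this branch to the cost by
$$
p\int d\Big(1+\frac{4k}r\Big)\nu(dr)\le pd+8kp+\frac{16k}3\Pr(\ell<d/2)\le9kp+6ke^{-d/16}.
$$
Since $m\le d/4$, we have $k\le de^{d/64}$, so the last term is $O(1)$. The total cost is $O(m)$.

Finally, the output is orthogonally invariant. The two branches insert points with intensities at most $\frac{3m}{2q}D$ and $\frac43(\ell+4k)D$. Lemma 8 shows that the output is a correction. ∎

## 4 GAUSSIAN LOWER BOUNDS

By Lemma 7, a correction must move the profile from $\Lambda_S$ to $\Lambda$. We use two lemmas, both proven in Appendix B. The first computes the excess leverage of the short points,
$$
B(u)=\Lambda_S\big((0,u]\big)-\Lambda\big((0,u]\big).
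$$

**Lemma 9.** *Let $V\sim\chi^2_{k-d}$, with $V=0$ if $k=d$. Then*
$$
B(u)=2uf(u)\,\mathbb E\frac u{u+V}.
$$
*Moreover, $B(u)\ge\frac uk\cdot2uf(u)$ for $u\le d$, and $B(10d)\le B(d)/2$. If $k\ge300d$, then $B(10d)\le d^{3/2}/k$.*

The second limits what an edit can achieve. For a bounded function $g$ on $(0,\infty)$, write $F_g(T)=\sum_{x\in T}h_T(x)g(\ell(x))$.

**Lemma 10.** *Let $k\ge300d$ and $\theta\in[0,1]$. Suppose that $-\theta\le g\le1$, that $g$ vanishes on $(10d,\infty)$, and that $\int g\,d\Lambda=0$. Then every correction satisfies*
$$
\mathbb EF_g(S)\le C\,\frac dk\Big(\theta\,\mathbb EN_++\mathbb EN_-+(d/k)^{1/4}(1+\mathbb EN_+)\Big).
$$

The factor $\theta$ multiplies only the insertions. This asymmetry separates the two rates of Theorem 1.

**Proof of Theorem 1 (lower bounds).** Let $C_0\ge300$ be a large absolute constant.

First suppose that $k\le C_0d$, and take $g=\mathbf 1_{(0,d]}$. A point added to a sample of full rank receives some leverage $h\le1$. The other leverages decrease, by a total of $h$. So $F_g$ changes by at most $1$. Both $S$ and $\widetilde S$ are subsets of $S\cup S_+$ of full rank, and hence $|F_g(S)-F_g(\widetilde S)|\le N$. Lemmas 7 and 9 give $\mathbb EN\ge B(d)\ge\delta_d/C_0$. By (2), this proves both lower bounds in this range.

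Now let $k>C_0d$. For $u\le d$, we apply Lemma 10 with
$$
g=\mathbf 1_{(0,u]}-\theta\,\mathbf 1_{(0,10d]},\qquad\theta=\frac{\Lambda((0,u])}{\Lambda((0,10d])},\qquad\mathbb EF_g(S)=B(u)-\theta B(10d).
$$
For $u=d$, Lemma 9 shows that the last quantity is at least $\frac d{2k}\delta_d$. Therefore $\delta_d/2\le C(2\,\mathbb EN+C_0^{-1/4})$, where $C$ does not depend on $C_0$. For $C_0$ large enough, every correction has
$$
\mathbb EN=\Omega(\sqrt d). \tag{6}
$$

For augmentations, take $u=d-t$ with $t=\frac12\min\{d,\sqrt{d\ln(k/d)}\}$, and let $P=\Pr(\ell\le u)$. We first bound $P$ from below. Under $\mathcal N(0,\frac udI)$, the event $\{\ell\le u\}$ has probability $\Pr(\chi_d^2\le d)\ge\frac12$. The relative entropy of this law with respect to $D$ is
$$
\frac d2\Big(-\frac td-\ln\Big(1-\frac td\Big)\Big)\le\frac{t^2}{2d}.
$$
The data processing inequality gives $\frac12\ln\frac1P-\ln2\le\frac{t^2}{2d}$, so
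$$
P\ge\tfrac14e^{-t^2/d}\ge\tfrac14(d/k)^{1/4}.
$$
Since $\Lambda/d$ is the $\chi^2_{d+2}$ law, Markov's inequality gives $\Lambda((0,10d])\ge0.7d$. Together with $\Lambda((0,u])\le dP$, this yields $\theta\le2P$. By (1) and Lemma 9, $B(u)\ge\frac d{2k}tP$. Lemma 10 with $N_-=0$ now implies
$$
P\Big(\frac t2-2\sqrt d\Big)\le C\big(2P\,\mathbb EN+4P(1+\mathbb EN)\big).
$$
Hence $t\le C(\mathbb EN+\sqrt d)$, and (6) gives $\mathbb EN=\Omega(t)$. ∎

## 5 GENERAL TRADE-OFF

In this section we prove Theorem 2. The upper bound rests on the fact that a few points hidden in a large i.i.d. sample matter only through their intensity.

A *planting* consists of a random variable $\xi$ with finitely many values and, for each value, two objects:

- a law on $m_\xi$-tuples, absolutely continuous with respect to $D^{m_\xi}$, whose intensity we denote by $\rho_\xi D$;
- a *tilt* $\phi_\xi\in L^1(D)$, which has mean zero and is bounded below.

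For large $k$, the *planted sample* of size $k$ is generated as follows. Draw $\xi$, put its tuple at uniformly random distinct positions, and fill the other positions independently from $(1+\phi_\xi/k)D$. The *drift* of the planting is the function $\phi=\mathbb E_\xi[\phi_\xi+\rho_\xi-m_\xi]$. For example, (V1) says that $\mathrm{VS}^k$ is a planted sample with drift $\ell-d$.

**Lemma 11.** *A planted sample with drift $\phi$ can be coupled with $((1+\phi/k)D)^k$ so that the number $R$ of differing positions has $\mathbb ER\to0$ and $\mathbb ER^4=O(1)$.*

For the lower bound, we make the calculation from the introduction rigorous.

**Lemma 12.** *Let $D$ have all moments finite, and let $\mu_k^\pm$ be the intensities of $S_\pm$ along a stable sequence. If $g$ is continuous with compact support and $\mathbb E[xg(x)]=0$, then*
$$
\int xg(x)\,d(\mu_k^+-\mu_k^-)\ \longrightarrow\ \mathbb E[\ell(x)\,xg(x)] .
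$$

Both lemmas are proven in Appendix C.

**Proof of Theorem 2(a).** We compose couplings by drawing each new object, including hidden variables such as $\xi$, from its conditional law given the previous one. Lemma 6 turns $D^k$ into $((1+\phi/k)D)^k$ with a binomial number of replacements, of mean $\mathbb E\phi_+$. By Lemma 11, we can therefore:

- pass from $D^k$ to a planted sample with drift $\phi$ using $\mathbb E\phi_++o(1)$ expected replacements;
- pass between planted samples with equal drifts using $o(1)$ expected replacements.

All of these counts have bounded fourth moments. Below, $s$ is a random integer with mean $|c-d|$ and values in $\{\lfloor|c-d|\rfloor,\lceil|c-d|\rceil\}$.

*Case $c=d$.* Pass to $\mathrm{VS}^k$, at cost $\alpha(d)+o(1)$.

*Case $c>d$.* Let $\nu=(c-\ell)_+/\beta(c)$. Plant a $\mathrm{VS}^d$ sample together with $s$ independent points from $\nu D$, with zero tilt. The drift is
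$$
\ell-d+(c-d)(\nu-1)=(\ell-c)_+-\frac{\alpha(c)}{\beta(c)}(c-\ell)_+ ,
$$
so reaching this sample takes $\alpha(c)+o(1)$ replacements. Now delete the $s$ points. Given $s$, the result has law $\mathrm{VS}^{k-s}$. The expected number of deletions is at most $\alpha(c)+c-d+o(1)=\beta(c)+o(1)$.

*Case $c<d$.* Let $\nu_0=(\ell-c)_+/\alpha(c)$, and choose a bounded probability density $\nu$ with $\mathbb E|\nu-\nu_0|\le\eta/d$. Consider the planting with $\xi=s$, empty tuples and tilts $\phi_s=\ell-d-s(\nu-1)$. Its drift is
$$
\ell-c-(d-c)\nu=\frac{\beta(c)}{\alpha(c)}(\ell-c)_+-(c-\ell)_++(d-c)(\nu_0-\nu),
$$
so reaching it takes at most $\beta(c)+\eta+o(1)$ replacements. Next, change the law of the $k$ points from $(1+\phi_s/k)D$ to $(1+\phi_s/(k+s))D$. This takes a binomial number of replacements, of mean $O(1/k)$. Insert $s$ independent points from $\nu D$ and shuffle.

Given $s$, we now have a planted sample of size $k+s$ with drift $\phi_s+s(\nu-1)=\ell-d$. A further $o(1)$ replacements turn it into $\mathrm{VS}^{k+s}$. In total, $\mathbb EN_-\le\beta(c)+\eta+o(1)$ and $\mathbb EN_+=\mathbb EN_-+d-c\le\alpha(c)+\eta+o(1)$.

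In every case the output is a mixture of laws $\mathrm{VS}^n$ with $n=k+O(1)$, so it is a correction by (V2). The normalizing constant of $\mathrm{VS}^n$ in dimension $d-1$ gives $\mathbb E_{D^n}\operatorname{tr}\operatorname{adj}A_S=d\cdot n(n-1)\cdots(n-d+2)$. Hence
$$
\mathbb E_{\mathrm{VS}^n}\operatorname{tr}A_S^{-1}\le\frac{\mathbb E_{D^n}\operatorname{tr}\operatorname{adj}A_S}{n(n-1)\cdots(n-d+1)}=\frac d{n-d+1},
$$
which proves stability. ∎

**Proof of Theorem 2(b).** Pass to a subsequence along which the costs tend to $(n_+,n_-)$ and the measures $\mu_k^\pm$ converge vaguely. The limits $\mu^\pm$ have masses at most $n_\pm$. Let $\sigma=\mu^+-\mu^--\ell D$.

By Lemma 12, the linear map $g\mapsto\int xg\,d\sigma$ on $C_c(\mathbb R^d)$ vanishes on the kernel of $g\mapsto\int xg\,dD$. So there is a $d\times d$ matrix $\Gamma$ with
$$
x\,\sigma(dx)=\Gamma x\,D(dx).
$$
Taking the inner product with $x/\|x\|^2$ shows that $\sigma=\lambda D$ away from the origin, where $\lambda(x)=x^\top\Gamma x/\|x\|^2$. Substituting back gives $\Gamma x=\lambda(x)x$ for $D$-almost every $x$.

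Thus $D$ is concentrated on the union of the real eigenspaces of $\Gamma$. These are linearly independent, and they span $\mathbb R^d$ because $\Sigma$ is invertible. By irreducibility there is only one, so $\Gamma=-cI$ for a real $c$. It follows that $\mu^+-\mu^-=(\ell-c)D$ away from the origin. Since $D(\{0\})=0$, we get $n_+\ge\mathbb E(\ell-c)_+$ and $n_-\ge\mathbb E(c-\ell)_+$. If $c<0$, both inequalities remain true with $c=0$. ∎

## 6 CONCLUSIONS

The cost of removing the bias of least squares is governed by the spread of the leverage scores. For Gaussian inputs, order $\sqrt d$ edits are necessary and sufficient, and forbidding deletions multiplies this by $\sqrt{\ln(ek/d)}$ until the cost reaches $d$. For large samples, the optimal stable trade-off is the curve $c\mapsto(\mathbb E(\ell-c)_+,\mathbb E(c-\ell)_+)$.

Our bounds concern expected costs and unweighted least squares, and our constructions use knowledge of $D$. Algorithm 1 occasionally inserts order $k$ points or more, and we do not know the best bound that can hold with probability one. It also relies on rotational symmetry. Whether its guarantee extends to other product or log-concave distributions remains open.

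## A GAUSSIAN AUGMENTATION: PROOFS

Throughout the appendices, $A=A_S$ and $\widetilde A=A_{\widetilde S}$.

**Proof of Lemma 8.** We first check integrability. By Cauchy–Schwarz, the identity $\sum_{x\in\widetilde S}\|\widetilde A^{-1}x\|^2=\operatorname{tr}\widetilde A^{-1}$, and $\widetilde A\succeq A$,
$$
\Big(\mathbb E\sum_{x\in\widetilde S}|y_x|\,\|\widetilde A^{-1}x\|\Big)^2\le\mathbb E\sum_{x\in\widetilde S}\frac{y_x^2}{1+\ell(x)}\cdot\mathbb E\Big[\max_{x\in\widetilde S}(1+\ell(x))\operatorname{tr}A^{-1}\Big].
$$
The intensity bound makes the first factor finite and the maximum square integrable. The diagonal entries of $A^{-1}$ are distributed as $1/\chi^2_{k-d+1}$, which is square integrable for $k\ge d+4$. So the right side is finite.

Let $\bar y(x)=\mathbb E[y\mid x]$, and let $O$ be an independent Haar orthogonal matrix. By invariance,
$$
\mathbb E\,w^*(\widetilde S)=\mathbb E\sum_{x\in\widetilde S}O\widetilde A^{-1}x\ \bar y(Ox).
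$$
Fix $\widetilde S$ and $x$, and write $\widetilde A^{-1}x=\frac{h_{\widetilde S}(x)}{\ell(x)}x+z$ with $z\perp x$. Multiplying $O$ on the right by $2xx^\top/\|x\|^2-I$ preserves its law, fixes $Ox$, and changes the sign of $Oz$. Hence $z$ contributes zero. With $\gamma(r)=\mathbb E[xy\mid\ell=r]/r$, we conclude that
$$
\mathbb E\,w^*(\widetilde S)=\int\gamma\,d\Lambda_{\widetilde S}=\int\gamma\,d\Lambda=\mathbb E[xy].\qquad∎
$$

## B GAUSSIAN LOWER BOUNDS: PROOFS

**Proof of Lemma 9.** Let $\psi(u)=\mathbb E[1/(u+V)]$. By (3), a point of $S$ has sample leverage $\ell/(\ell+V)$. This also holds for $k=d$, when all sample leverages equal one. Therefore $B'(u)=(k\psi(u)-1)\,uf(u)$.

Integration by parts gives $\mathbb E[(V-k+d)\varphi(V)]=2\,\mathbb E[V\varphi'(V)]$. For $\varphi(V)=1/(u+V)$, this becomes
$$
k\psi-1=(d+2-u)\psi+2u\psi' .
$$
Multiplying by $uf(u)$ shows that $B'=(2u^2f\psi)'$. Both $B$ and $2u^2f\psi$ vanish at $0$, which proves the formula.

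For $u\le d$, Jensen's inequality gives $\psi(u)\ge1/(u+k-d)\ge1/k$. Since $\psi$ is decreasing,
$$
\frac{B(10d)}{B(d)}\le\frac{100f(10d)}{f(d)}=10\big(\sqrt{10}\,e^{-9/2}\big)^d\le\frac12 .
$$
Finally, for $k\ge300d$, (4) gives $B(d)\le\delta_d\,d/(k-2)$, and the last claim follows from (2). ∎

**Proof of Lemma 10.** Let $L=10d+16\ln k$. Using $\mathbb Ee^{\chi^2_{d+2}/4}=2^{d/2+1}$, we get
$$
\Lambda\big((L,\infty)\big)\le d\,2^{d/2+1}e^{-L/4}\le k^{-4}. \tag{7}
$$
Put $G=\sum_{x\in S}g(\ell(x))xx^\top$. Each of the following properties of $S$ fails with probability at most $k^{-3}$.

1. *All points of $S$ have $\ell\le L$.* This follows from (7) and a union bound.
2. *$\|G\|\le C\sqrt{kL}$.* For a unit vector $z$, the variable $g(\ell)(z^\top x)^2$ is subexponential with an absolute constant, and its mean is $\frac1d\int g\,d\Lambda=0$. Since $L\le Ck$, Bernstein's inequality gives $|z^\top Gz|\le C\sqrt{kL}$ except with probability $2e^{-L}$. Now take a union bound over a $\frac14$-net of the sphere with at most $9^d$ elements.
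3. *After deleting any set of at most $k/400$ points, the Gram matrix is at least $\frac k4I$.* By [2, Theorem II.13], a $j\times d$ standard Gaussian matrix has least singular value below $\sqrt j-\sqrt d-t$ with probability at most $e^{-t^2/2}$. Take $t=0.4\sqrt k$. There are at most $(400e)^{k/400}\le e^{0.02k}$ sets to delete, so the failure probability is at most $e^{-0.06k}\le k^{-3}$.

By Lemma 7, $\mathbb EF_g(\widetilde S)=0$. It therefore suffices to bound the expectation of $F_g(S)-F_g(\widetilde S)$. This difference is always at most $2d$, so the failure of properties 1–3 contributes at most $6dk^{-3}\le C(d/k)^{5/4}$. If $N_->k/400$, the difference is at most $800\frac dkN_-$.

In the remaining case, $A_0=A_{S\setminus S_-}\succeq\frac k4I$, and both $A$ and $\widetilde A$ dominate $A_0$. We have
$$
F_g(S)-F_g(\widetilde S)=\operatorname{tr}\big((A^{-1}-\widetilde A^{-1})G\big)+\sum_{x\in S_-}g(\ell)\,x^\top\widetilde A^{-1}x-\sum_{x\in S_+}g(\ell)\,x^\top\widetilde A^{-1}x .
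$$
Since $g$ vanishes beyond $10d$, the last two terms total at most $\frac{40d}k(N_-+\theta N_+)$.

For the first term, note that $A_0^{-1}-\widetilde A^{-1}\succeq0$. Hence
$$
\operatorname{tr}(A_0^{-1}-\widetilde A^{-1})\le\frac4k\operatorname{tr}(I-A_0\widetilde A^{-1})=\frac4k\sum_{x\in S_+}h_{\widetilde S}(x)\le\frac4k\Big(\frac{4L}kN_++H\Big),
$$
where $H$ is the total sample leverage of the points of $\widetilde S$ with $\ell>L$. Unbiasedness controls these long points: Lemma 7 and (7) give $\mathbb EH\le k^{-4}$. In the same way, property 1 gives $\operatorname{tr}(A_0^{-1}-A^{-1})\le16LN_-/k^2$.

The sum of these two traces bounds $\|A^{-1}-\widetilde A^{-1}\|_*$. By property 2, the first term therefore contributes at most $C(L/k)^{3/2}(1+\mathbb EN)$. Finally, $L/d\le26+16\ln(k/d)$, so $(L/k)^{3/2}\le C(d/k)^{5/4}$. Adding the contributions proves the lemma. ∎

## C GENERAL TRADE-OFF: PROOFS

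**Proof of Lemma 11.** Let $L_i$ be the density of the first $i$ points of the planted sample with respect to $D^i$. The coupling of Lemma 6 has
$$
\mathbb ER=\frac1{2k}\sum_{i=0}^{k-1}\big\|k(L_{i+1}-L_i)-L_i\,\phi(x_{i+1})\big\|_{L^1(D^{i+1})}.
$$
So it suffices to show that, uniformly in $i$,
$$
\|L_i-1\|_1\to0,\qquad\|k(L_{i+1}-L_i)-\phi(x_{i+1})\|_1\to0. \tag{8}
$$
Both statements pass to finite mixtures. We may therefore fix $\xi$, and we write $m=m_\xi$ and $\rho=\rho_\xi$.

We claim that any fixed absolutely continuous tuple, planted among $k$ or $k-1$ positions with the rest filled from $(1+\phi_\xi/k)D$, gives a law within $o(1)$ in total variation of the i.i.d. law. Removing the tilt changes the law by a squared Hellinger distance of at most
$$
k\,\mathbb E\big(\sqrt{1+\phi_\xi/k}-1\big)^2\le\mathbb E\min\{|\phi_\xi|,\phi_\xi^2/k\}\to0 .
$$
Without the tilt, the density is a U-statistic whose kernel is integrable with mean one. It tends to $1$ in $L^1$ by the law of large numbers for U-statistics. This proves the claim, and with it the first part of (8).

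Now condition on position $i+1$. Let $L_i^\varnothing$ be the density of the first $i$ points given that this position does not belong to the tuple. Let $L_i^x$ be their density given that it does and holds the point $x$. Then
$$
L_{i+1}(\cdot,x)=\Big(1-\frac mk\Big)\Big(1+\frac{\phi_\xi(x)}k\Big)L_i^\varnothing+\frac{\rho(x)}kL_i^x .
$$
Integrating over $x$ gives $L_i$, so
$$
k(L_{i+1}-L_i)=\Big(1-\frac mk\Big)\phi_\xi(x)L_i^\varnothing+\rho(x)L_i^x-\int\rho(z)L_i^z\,D(dz).
$$
Under either conditioning, the other $k-1$ positions contain a planted tuple whose law does not depend on $k$. By the claim, $\sup_i\|L_i^\varnothing-1\|_1\to0$, and $\sup_i\|L_i^x-1\|_1\to0$ for $\rho D$-almost every $x$. These norms are at most $2$. Dominated convergence shows that the right side approaches $\phi_\xi(x)+\rho(x)-m$ in $L^1$, uniformly in $i$. This completes (8).

For the moment bound, return to a general $\xi$. Given the past, a position is replaced with probability at most $C/k$ plus the conditional probability that it belongs to the tuple. So at every step, the conditional expectation of the number of future replacements is at most $C'=C+\max_\xi m_\xi$. Markov's inequality at the time of the $j$th replacement gives $\Pr(R\ge j+\lceil2C'\rceil)\le\frac12\Pr(R\ge j)$. Thus $R$ has geometric tails, uniformly in $k$. ∎

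**Proof of Lemma 12.** Let $b=\sum_{x\in S}xg(x)$, and define $\widetilde b$ likewise from $\widetilde S$. The integral in the lemma equals $\mathbb E\widetilde b$. Unbiasedness for the response $y=g(x)$ says that
$$
\mathbb E[\widetilde A^{-1}\widetilde b]=0. \tag{9}
$$
Write $\Delta=A-kI$ and $\widetilde\Delta=\widetilde A-kI$. As sums of centered i.i.d. terms, $\Delta$ and $b$ have $L^p$ norms $O(\sqrt k)$ for every fixed $p$.

Let $\mathcal G$ be the event that $N\le k^{2/3}$, $\|\Delta\|\le k/4$, and all points of $S$ and $\widetilde S$ have $\ell\le k^{1/6}$. The first condition fails with probability $O(k^{-8/3})$ by stability. The conditions on $S$ fail with probability $O(k^{-3})$ by the moment assumption. If $|\widetilde S|\le2k$, the longest point of $\widetilde S$ has sample leverage at least $\ell/\operatorname{tr}\widetilde A\ge1/(2k)$. By Lemma 7, the probability that $|\widetilde S|\le2k$ and this point has $\ell>k^{1/6}$ is at most $2k\,\mathbb E[\ell\,\mathbf 1_{\ell>k^{1/6}}]=O(k^{-3})$. Altogether, $\Pr(\mathcal G^c)=O(k^{-8/3})$.

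We always have $\|\widetilde A^{-1}\widetilde b\|^2\le\|g\|_\infty^2(k+N)\operatorname{tr}\widetilde A^{-1}$. Hölder's inequality gives $\mathbb E[(k+N)\mathbf 1_{\mathcal G^c}]=O(k^{-5/3})$. By Cauchy–Schwarz and stability,
$$
\mathbb E\big[\|\widetilde A^{-1}\widetilde b\|\mathbf 1_{\mathcal G^c}\big]=O(k^{-1/2}\cdot k^{-5/6})=o(1/k). \tag{10}
$$

On $\mathcal G$ we have $\|\widetilde\Delta-\Delta\|\le Nk^{1/6}\le k^{5/6}$, so $\widetilde A\succeq\frac k2I$ for large $k$. Also $\|\widetilde b-b\|\le CN$ always. Hence $\widetilde\Delta\mathbf 1_{\mathcal G}$ and $\widetilde b$ have $L^4$ norms $O(\sqrt k)$. Consider the identity
$$
k\widetilde A^{-1}\widetilde b=\widetilde b-\frac1k\widetilde\Delta\widetilde b+\frac1k\widetilde\Delta^2\widetilde A^{-1}\widetilde b .
$$
On $\mathcal G$, the last term has expected norm $O(k^{-1/2})$. Replacing $\widetilde\Delta\widetilde b/k$ by $\Delta b/k$ changes the expectation on $\mathcal G$ by $O(k^{-1/3})$. Combining this with (9) and (10), we obtain
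$$
\mathbb E\big[(\widetilde b-\Delta b/k)\mathbf 1_{\mathcal G}\big]\to0 .
$$
By Cauchy–Schwarz, removing the indicator costs $O(\sqrt k)\Pr(\mathcal G^c)^{1/2}=o(1)$. Finally, independence gives
$$
\frac1k\,\mathbb E[\Delta b]=\mathbb E[(xx^\top-I)\,xg(x)]=\mathbb E[\ell(x)\,xg(x)] .\qquad∎
$$
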